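# Learning One-Layer ReLU Transformers Requires Doubly Exponentially Long Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long value queries must be in order to learn a bias-free one-layer Transformer with multi-head softmax attention and a ReLU feed-forward network. The learner chooses real token sequences and receives the exact scalar output at the final token. Kim and Kim (2026) recover such a model with $H$ heads from queries of length at most $2H+1$, under nondegeneracy conditions. We determine the length needed without these conditions. For token dimension $d$ and integer weights bounded by $B$, it is
$$\exp\!\big(B^{\Theta(H\min\{H,d\})}\big)$$
whenever $H\ge9$, $d\ge6$ and $B\ge\max\{d,24H^3\}$. The lower bound uses two ReLU units and holds for any number of adaptive queries. For example, two inequivalent Transformers with 15 heads, dimension 10 and integer weights bounded by 36 agree on every real input with at most $10^{10^8}$ tokens. In contrast, length three determines the function if no preactivation vanishes identically on one-token inputs. We also show that equivalence can be decided from the weights in polynomial time.

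## 1 Introduction

Short queries reveal a great deal about softmax attention. A single head can be recovered from inputs of length at most two (Bhattamishra et al., 2026). Kim and Kim (2026) show that length three determines any sum of heads. They also learn a one-layer ReLU Transformer from queries of length at most $2H+1$, under conditions that let one-token inputs expose every ReLU unit. We ask how far this guarantee extends without those conditions.

Our starting point is an example in their analysis of membership queries. In dimension one, the difference of two heads has a sign dictated by the final token. We construct a combination of heads that has this property on all inputs up to an enormous length and then loses it. The identity $\operatorname{ReLU}(a)+\operatorname{ReLU}(b)=\operatorname{ReLU}(a+b)$, valid exactly when $ab\ge0$, turns this combination into Transformers that only long inputs can separate.

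The construction views the head outputs as gradients of one convex function, the log-partition function of the input. We first show that a reversed sign forces this function to rise above a fixed tangent plane by a constant. Each further group of three heads then multiplies this gap by a factor exponential in the dimension. The final gap is the divergence of an attention distribution from the uniform distribution, which is at most the logarithm of the input length.

**Contributions.**

1. **A doubly exponential lower bound.** With two ReLU units, integer weights bounded by 36 and $d\ge H$, exact learning needs queries of length $2^{2^{\Omega(H^2)}}$ (Theorem 5.1).
2. **A matching upper bound.** Inequivalent models of any width differ on an input of length at most $\exp((2BHd)^{O(H\min\{H,d\})})$. Whether they differ can be decided in polynomial time (Theorem 5.2).
3. **The condition that keeps inputs short.** If no preactivation vanishes identically on one-token inputs, length three determines the function (Theorem 5.4). This guarantee is not stable. With approximate outputs and bounded tokens, the lower bound holds under all the conditions of Kim and Kim (Corollary 5.5).

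The lower bound is proved in the main text. Appendices A–C contain the remaining proofs.

## 2 Related Work

**Learning Attention with Queries.** Bhattamishra et al. (2026) reduce learning a single-head Transformer to learning its feed-forward network. Kim and Kim (2026), the closest work, treat multiple heads. Sarangi et al. (2026) identify attention layers from finitely many probes using analyticity, a property that ReLU units destroy. We know of no earlier growing lower bound on query length for this model.

**Length Bounds over Finite Alphabets.** Chen, Ma and Li (2025) study the length up to which two models must agree in order to be equivalent. Yang et al. (2026) show that it has no computable bound for two-layer Transformers and is exponential at fixed precision. Izzo, Nichani and Lee (2025) and Henry, Rizvi-Martel and Hahn (2026) give further quantitative bounds. Over a finite alphabet there are only finitely many short inputs. Our models must agree on a continuum of them, so those lower bounds do not transfer.

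**Convexity and Large Weights.** Our amplification follows the classical idea of forcing large threshold weights through a chain of inequalities (Håstad, 1994; Beigel, 1994). We also use the approximation of a maximum of affine functions by log-sum-exp (see Calafiore, Gaubert and Possieri, 2020) and the description of convex gradients by linear inequalities (Rockafellar, 1966). The versions we need are proved below.

| Result | Target | Guarantee | Length |
|---|---|---|---|
| Kim and Kim | Attention only | Identifiability | $3$ |
| Kim and Kim | Transformer satisfying (i)–(iv) below | Recovery algorithm | $2H+1$ |
| This paper | Transformer with all $\bar b_j\ne0$ | Identifiability | $3$ |
| This paper | Transformer with integer weights | Necessary and sufficient | $\exp(B^{\Theta(H\min\{H,d\})})$ |

*Table 1: Input lengths for real tokens. The last row is for the range in Corollary 5.3.*

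## 3 Definitions

### 3.1 One-Layer ReLU Transformer

Let $[n]=\{1,\dots,n\}$. An input $X\in\mathbb R^{N\times d}$ has tokens $x_1,\dots,x_N$ and final token $q=x_N$. A head with matrix $W_h\in\mathbb R^{d\times d}$ outputs
$$y_h(X)=\frac{\sum_i e^{x_i^\top W_hq}\,x_i}{\sum_i e^{x_i^\top W_hq}}.$$
A *form* is an expression $z=\sum_hb_h^\top y_h$, identified with its coefficient vector in $\mathbb R^{Hd}$. A Transformer of width $m$ computes
$$\mathrm{TF}(X)=\sum_{j=1}^m w_j\operatorname{ReLU}(z_j(X)),\qquad z_j=\sum_{h=1}^H b_{hj}^\top y_h .$$
Two Transformers are *equivalent* if they agree on all inputs of all lengths. Note that $y_h(-X)=-y_h(X)$, and that concatenating copies of $X$ leaves every $y_h$ unchanged.

Put $v_h=\sum_jw_jb_{hj}$ and $\bar b_j=\sum_hb_{hj}$. On a one-token input, $z_j=\bar b_j^\top q$. The functional recovery theorem of Kim and Kim assumes the following.

- (i) $H$, $d$ and $m$ are known.
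- (ii) The $W_h$ are distinct and all $v_h\ne0$.
- (iii) All $w_j$ and $\bar b_j$ are nonzero, and no two $\bar b_j$ are parallel.
- (iv) The $2^m$ sums $\sum_j\pm w_j\bar b_j$ are distinct.

### 3.2 Problem Statement

The learner makes exact value queries and must return a Transformer equivalent to the target. Let $\mathcal T(H,d,B)$ contain the Transformers of dimension $d$ with at most $H$ heads whose $W_h$ and $b_{hj}$ have integer entries in $[-B,B]$. The width and the output weights are unrestricted.

Let $L(H,d,B)$ be the least $L$ such that any two members agreeing on all inputs of length at most $L$ are equivalent. Shorter queries leave some inequivalent pair indistinguishable. Queries of length at most $L(H,d,B)$ suffice for any finite subfamily, since one separating input per inequivalent pair is enough.

## 4 Lower-Bound Construction

### 4.1 Two Properties of Softmax Attention

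For a function $\Psi(p)=\ln\sum_{i=1}^N\exp(c_i+p^\top u_i)$, define
$$J(p,p')=(p-p')^\top\big(\nabla\Psi(p)-\nabla\Psi(p')\big).$$
Convexity gives $J\ge0$. The first lemma shows that a change of slope can dominate both neighboring changes only if it is large in absolute terms.

**Lemma 4.1 (Isolated changes are large).** For a vector $f$, let $J_-=J(-f,0)$, $J_*=J(0,f)$ and $J_+=J(f,2f)$. Then
$$J_*\le\tfrac12(J_-+J_+)\,e^{J_-+J_*+J_+}.$$

*Proof.* Let $\psi(s)=\Psi(sf)$. The three quantities are the integrals of $\psi''$ over $[-1,0]$, $[0,1]$ and $[1,2]$. With $\nu_i=f^\top u_i$,
$$\psi''(s)e^{2\psi(s)}=\sum_{i<l}(\nu_i-\nu_l)^2e^{c_i+c_l}e^{s(\nu_i+\nu_l)}.$$
Cauchy–Schwarz therefore gives
$$\psi''(s)\le\sqrt{\psi''(s-1)\psi''(s+1)}\;e^{\psi(s+1)-2\psi(s)+\psi(s-1)}.$$
For $s\in[0,1]$, the exponent is at most $\psi'(2)-\psi'(-1)=J_-+J_*+J_+$. Bound the geometric mean by the arithmetic mean and integrate over $[0,1]$. ∎

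The second lemma uses repeated tokens to produce prescribed head outputs.

**Lemma 4.2 (Repeated-token realization).** Fix $q$ and let $\theta_h=W_hq$. Suppose that affine functions $\lambda_h(\theta)=\xi_h^\top\theta+c_h$ satisfy
$$\lambda_h(\theta_h)\ge\lambda_g(\theta_h)+1\qquad\text{whenever }\lambda_g\ne\lambda_h .$$
Let $M\ge1$ bound all entries of $q,\theta_h,\xi_h,c_h$ in absolute value. For every $s\ge1$, some input $X_s$ ending in $q$ has length at most $3He^{5dM^2s}$ and satisfies
$$\|y_h(X_s)/s-\xi_h\|_\infty\le4HMe^{-s}\qquad(h\in[H]).$$

*Proof.* Add $4dM^2$ to every $c_h$. Then $0\le c_h\le5dM^2$ and $\lambda_h(\theta_h)\ge1+|q^\top\theta_h|$. Let $X_s$ consist of a block of $\lceil e^{sc_g}\rceil$ copies of $s\xi_g$ for each $g\in[H]$, followed by $q$.

Under head $h$, block $g$ has unnormalized weight between $e^{s\lambda_g(\theta_h)}$ and twice that value. The final token has weight at most $e^{s(\lambda_h(\theta_h)-1)}$. Thus tokens different from $s\xi_h$ receive total attention at most $2He^{-s}$. All token entries are bounded by $sM$, which proves the estimate. ∎

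### 4.2 The Heads and the Two Units

Fix integers $n,k\ge1$ and $\beta\ge6$. Take distinct coordinate vectors $e_0,\dots,e_n,f$. In a separate block of coordinates, choose $a_1,\dots,a_k$ in one of two ways.

- **Version I.** The $a_j$ are distinct coordinate vectors, so $d=n+k+2$.
- **Version II.** Here $a_j=(1,j,j^2)$, so $d=n+5$. We also require $\beta\ge4k^3$.

In both versions, every quadratic polynomial in $j\in[k]$ is a linear function of $a_j$. For $i\in[n]$ and $j\in[k]$, set
$$\delta_i=\beta e_i-e_{i-1},\qquad r_1=f,\qquad r_{j+1}=a_j+e_0+e_n,\qquad p_j'=3(a_j+e_n)-r_j .$$
Put $p_j=2r_j$ for $j\in[k+1]$. The heads are indexed by the points of the classes
$$C_0=\{0,-f,\delta_1,\dots,\delta_n,4a_1,\dots,4a_k\},\qquad C_1=\{f,p_1,p_1'\},\qquad C_j=\{p_j,p_j'\}\quad(2\le j\le k).$$
These are $n+3k+3$ distinct points. Head $p$ has the matrix
$$W_p=(p-p_{k+1})f^\top .$$

Let $E$ consist of the edges $\{0,p\}$ for $p\in C_0\setminus\{0\}$, the edge $\{f,p_1\}$, and the edges $\{p_j,p_j'\}$ for $j\in[k]$. Every edge lies within one class. Define
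$$z=6\sum_{\{p,p'\}\in E}(p-p')^\top(y_p-y_{p'}),\qquad z_*=f^\top(y_f-y_0),$$
and, for $\kappa\in[0,1]$,
$$\mathrm{TF}_\kappa=\operatorname{ReLU}(\kappa z_*)+\operatorname{ReLU}(z-\kappa z_*).$$
Finally, let
$$N_*=\exp\!\big((\beta^n/3)^k\big).$$

### 4.3 Agreement on Short Inputs

**Lemma 4.3.** On every input of length $N\le N_*$, we have $\mathrm{TF}_\kappa=\operatorname{ReLU}(z)$ for all $\kappa\in[0,1]$.

*Proof.* Let $t=f^\top q$. If $t=0$, all heads coincide and $z=z_*=0$. Otherwise set
$$\Psi(p)=\ln\sum_{i=1}^N\exp\big(t(p-p_{k+1})^\top x_i\big),\qquad \varepsilon=\sum_{\{p,p'\}\in E}J(p,p').$$
Since $\nabla\Psi(p)=ty_p$ for every head $p$, we have $tz=6\varepsilon$ and $tz_*=J_*\ge0$. If $J_*\le6\varepsilon$, each preactivation is zero or has the sign of $t$, and the claim follows. We assume $J_*>6\varepsilon$ and prove that $N>N_*$.

*The initial gap.* The edges $\{0,-f\}$ and $\{f,2f\}$ belong to $E$, so $J_-+J_+\le\varepsilon<J_*/6$. Lemma 4.1 gives $e^{7J_*/6}>12$, and hence
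$$J_*>2.\tag{1}$$
Let $g(p)=\Psi(p)-\Psi(0)-p^\top\nabla\Psi(0)$. This function is convex and nonnegative, and $g(0)=0$. Its tangent inequalities at $p$ and at $f$ give
$$g(p)\le J(0,p),\qquad g(p_1)=g(2f)\ge J_*.\tag{2}$$

*Amplification.* Put $\eta=\beta^{-n}$ and $\Delta=\sum_{i=1}^n\beta^{i-1-n}\delta_i$. The sum telescopes to $\Delta=e_n-\eta e_0$. The point $\mu_j=2(a_j+e_n)$ is therefore a convex combination in two ways:
$$\mu_j=\frac{\eta\,p_{j+1}+(2a_j+2\Delta)}{1+\eta}=\frac13p_j+\frac23p_j'.\tag{3}$$

Since $2\sum_i\beta^{i-1-n}<1/2$, the point $2a_j+2\Delta$ is a convex combination of $0$, $4a_j$ and the $\delta_i$, with every coefficient at most $1/2$. Write $\varepsilon_0=\sum_{p\in C_0}J(0,p)$. By (2) and the first expression in (3),
$$g(\mu_j)\le\eta\,g(p_{j+1})+\varepsilon_0/2 .$$

For the second expression, let $\chi(s)=g(p_j'+s(p_j-p_j'))$. Then $\chi'(1)-\chi'(0)=J(p_j,p_j')$. Convexity and $\chi(0)\ge0$ give
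$$\chi(1)\le\chi(0)+\chi'(0)+J(p_j,p_j'),\qquad \chi(0)+\chi'(0)\le3\chi(1/3).$$
Thus $g(p_j)\le3g(\mu_j)+J(p_j,p_j')$. Combining the two bounds yields
$$g(p_j)\le3\eta\,g(p_{j+1})+\tfrac32\varepsilon\qquad(j\in[k]).$$
Since $3\eta\le1/2$, iteration gives
$$g(p_1)\le(3\eta)^kg(p_{k+1})+3\varepsilon.\tag{4}$$

*The final gap.* We have $\Psi(p_{k+1})=\ln N$. Let $s_i=-tp_{k+1}^\top x_i$ be the scores of head $0$, and let $\omega_i$ be its attention weights. Then
$$g(p_{k+1})=\ln N-\Big(\ln\sum_ie^{s_i}-\sum_i\omega_is_i\Big)\le\ln N .$$
By (1), (2) and (4),
$$(3\eta)^k\ln N\ge J_*-3\varepsilon>J_*/2>1 .$$
Hence $N>N_*$. ∎

### 4.4 Separation on Long Inputs

**Lemma 4.4.** There are inputs $X_s$ such that $\mathrm{TF}_\kappa(X_s)/s\to2\kappa$ as $s\to\infty$, for every $\kappa\in[0,1]$.

*Proof.* Let $T(l)=l(l+1)/2$, which is nonnegative on the integers. For $j\in[k]$, choose a linear function $\phi_j$ with
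$$\phi_j(e_i)=\beta^{n-i},\qquad\phi_j(a_i)=-\beta^nT(j-i),\qquad\phi_j(f)=\mathbf 1\{j=1\}.$$
We claim that
$$\phi_j\ge1\text{ on }C_j,\qquad\phi_j\le0\text{ on }C_0\cup\dots\cup C_{j-1}.\tag{5}$$
The first statement follows from $\phi_j(r_j)=1$ and $\phi_j(p_j)=\phi_j(p_j')=2$. The second has three cases.

- On $C_0$, we have $\phi_j(\delta_i)=0$, $\phi_j(-f)\le0$ and $\phi_j(a_i)\le0$.
- On $C_1$ with $j>1$, we have $\phi_j(f)=\phi_j(p_1)=0$ and $\phi_j(p_1')=3-3\beta^nT(j-1)<0$.
- On $C_i$ with $2\le i<j$, put $l=j-i$. Since $3\le T(l+1)\le3T(l)$,
$$\phi_j(r_i)=1-\beta^n\big(T(l+1)-1\big)<0,\qquad\phi_j(p_i')=2-\beta^n\big(1+3T(l)-T(l+1)\big)<0 .$$

Set $\lambda_0\equiv1$. Recursively set $\lambda_j=K_j\phi_j$, where
$$K_j=1+\max_{0\le i<j}\ \max_{p\in C_j}\lambda_i(p)\ge2 .$$
In particular, $K_1=2$. By (5), on each class $C_j$ with $0\le j\le k$, the function $\lambda_j$ exceeds every other $\lambda_i$ by at least one.

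Apply Lemma 4.2 with $q=f$, assigning $\theta\mapsto\lambda_j(\theta+p_{k+1})$ to every head in $C_j$. Then $y_p(X_s)/s\to\nabla\lambda_j$ for $p\in C_j$. Every edge lies within a class, so $z(X_s)/s\to0$. On the other hand,
$$z_*(X_s)/s\to f^\top(\nabla\lambda_1-\nabla\lambda_0)=2 .$$
Substituting these limits into $\mathrm{TF}_\kappa$ proves the lemma. ∎

## 5 Length Guarantees and Extensions

### 5.1 Exact Recovery and Query Length

**Theorem 5.1 (Lower bound).** In either version, the width-two Transformers $\mathrm{TF}_\kappa$, $\kappa\in[0,1]$, satisfy (ii), are pairwise inequivalent, and agree on all inputs of length at most $N_*$. Moreover,
$$\mathrm{TF}_0,\mathrm{TF}_1\in\mathcal T(n+3k+3,\,d,\,6\beta).$$
Every randomized adaptive learner whose queries have length at most $N_*$ fails with probability at least $1/2$ on one of these two targets. This holds even if it is given all $W_h$ and $v_h$.

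*Proof.* Lemmas 4.3 and 4.4 give agreement and inequivalence. The matrices $W_p$ are distinct. The vector
$$v_p=6\sum_{p':\{p,p'\}\in E}(p-p')$$
does not depend on $\kappa$. It is nonzero when $p$ has one neighbor. The only other heads are $0$ and $p_1$, for which its $f$-coordinate is $6$ and $24$, respectively. This proves (ii).

The entries of $W_p$ and $v_p/6$ are integers bounded by $\beta$. In Version II, this uses $4\sum_{j\le k}j^2\le\beta$. The coefficients of $z$ are the $v_p$, and subtracting $z_*$ changes only two entries, from $\pm6$ to $\pm7$. This proves the weight bound.

Finally, the learner's output has the same distribution for both targets, and no output is equivalent to both. ∎

In Version I, take $\beta=6$ and $n=3k$. This gives $6k+3$ heads, dimension $4k+2$, weights bounded by 36 and $N_*\ge\exp(72^{k^2})$. For $k=2$,
$$N_*=\exp(15552^2)>10^{10^8}.$$

**Theorem 5.2 (Upper bound).** There is an absolute constant $C$ such that, for all $H,d,B\ge1$,
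$$L(H,d,B)\le\exp\!\big((2BHd)^{CH\min\{H,d\}}\big).$$
Equivalence of two Transformers with integer weights, given in binary, is decidable in polynomial time.

*Proof sketch.* A ReLU unit that does not cancel becomes visible once its preactivation takes both signs for a fixed generic final token. If short inputs do not produce both signs, two linear programs decide whether any inputs do. These programs have rank $O(H\min\{H,d\})$. Lemma 4.2 converts their basic solutions into inputs. Appendix A gives the complete proof. ∎

**Corollary 5.3 (Tight query length).** For $H\ge9$, $d\ge6$ and $B\ge\max\{d,24H^3\}$,
$$\ln\ln L(H,d,B)=\Theta\big(H\min\{H,d\}\ln B\big).$$

*Proof.* Theorem 5.2 gives the upper bound. For the lower bound, use Version II with
$$k=\lfloor(H-3)/6\rfloor,\qquad n=\min\{3k,d-5\},\qquad\beta=\lfloor B/6\rfloor,$$
and pad unused coordinates with zero weights. Then $k=\Omega(H)$, $n=\Omega(\min\{H,d\})$ and $\ln\ln N_*=k(n\ln\beta-\ln3)$. ∎

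**Further variants.** No bound depending only on the architecture exists even for $(H,d,m)=(3,1,2)$. Appendix C gives a direct example.

### 5.2 Identifiability from Three Tokens

Both units of $\mathrm{TF}_\kappa$ have $\bar b_j=0$. Excluding such units restores the identifiability length of attention without a feed-forward network.

**Theorem 5.4 (Length three).** Consider two Transformers with real weights in which every unit has $\bar b_j\ne0$. If they agree on all inputs of length three, they are equivalent.

The proof is in Appendix B. It uses none of (i), (ii), (iv) or the rest of (iii). The theorem concerns identifiability and does not supply an efficient learner.

### 5.3 Recovery from Approximate Outputs

With an inexact oracle, the obstruction also affects nondegenerate targets.

**Corollary 5.5.** Fix the construction, a sufficiently large $R$, and any $\tau\in(0,1/2]$. Restrict token entries to $[-R,R]$. There are two width-two Transformers with real weights, the same heads as $\mathrm{TF}_0$, and the following properties.

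1. Both satisfy (ii)–(iv).
2. One oracle is within $\tau$ of both on all inputs of length at most $N_*$.
3. Their outputs differ by at least one on some input.

*Proof.* By Lemma 4.4, some input $X^*$ has $\mathrm{TF}_1(X^*)-\mathrm{TF}_0(X^*)\ge2$. Let $R$ bound its entries and put $\rho=\tau/(2R)$. In both models, add $\rho f^\top y_0$ to the first preactivation and $\rho e_0^\top y_0$ to the second.

Now $\bar b_1=\rho f$ and $\bar b_2=\rho e_0$ are linearly independent, which gives (iii) and (iv). Condition (ii) persists. Since $y_0$ is an average of tokens, each output changes by at most $2\rho R=\tau$. The unperturbed $\mathrm{TF}_0$ is therefore a common oracle, and the gap at $X^*$ is at least $2-2\tau\ge1$. ∎

## 6 Conclusion

Exact learning of unrestricted one-layer ReLU Transformers requires queries of doubly exponential length, and this length suffices to distinguish them. Some condition on the feed-forward network is therefore essential to the $2H+1$ guarantee of Kim and Kim. For identifiability, $\bar b_j\ne0$ is enough.

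Our bounds match up to a constant factor in $\ln\ln L$ in the range of Corollary 5.3. For $B=36$ and $d\ge H$, a factor $O(\ln(Hd))$ remains between them. The upper bound allows arbitrary real tokens and gives no efficient bound on the number of queries.

# Supplementary Material

## A Upper Bound and Equivalence Testing

This section proves Theorem 5.2. Let $G$ be the difference of two Transformers. Merge heads with equal matrices, substitute $\operatorname{ReLU}(a)=(a+|a|)/2$, and keep one representative from each family of proportional forms. This gives
$$G=z_0+\sum_{j=1}^r\tilde w_j|z_j|,\tag{6}$$
where $z_0$ is a form, all $\tilde w_j\ne0$, and $z_1,\dots,z_r$ are nonzero and pairwise nonproportional.

There are at most $2H$ merged heads, and the coefficients of $z_1,\dots,z_r$ are integers bounded by $HB$. We rename these bounds $H$ and $B$, which only changes $C$. The matrices $W_1,\dots,W_H$ are now distinct.

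Call $q$ *regular* if the vectors $\theta_h=W_hq$ are distinct. Regular tokens form an open dense set. A form *flips at length $N$* if, for some regular $q$, it takes both a positive and a negative value on length-$N$ inputs ending in $q$. By repetition, opposite signs at lengths $N_1$ and $N_2$ with the same regular $q$ give a flip at every multiple of $N_1N_2$. Put $D=H(d+1)$ and $N_0=2D+1$.

### A.1 Sign Changes Expose ReLU Units

**Lemma A.1 (Paths of full rank).** Fix a regular $q$ and $N\ge N_0$. Let $\Phi$ map $(x_1,\dots,x_{N-1})$ to $(y_1,\dots,y_H)$. Any two nonempty open subsets of its domain are joined by a path along which its derivative is surjective. In particular, no nonzero form vanishes on all length-$N$ inputs ending in $q$.

*Proof.* Let $\mathcal E$ be the space of functions $\sum_h(c_h+u_h^\top x)e^{\theta_h^\top x}$. Exponentials with distinct exponents are linearly independent over the polynomials. Hence $\dim\mathcal E=D$, and a member is constant only if all $u_h=0$.

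Call a $D$-tuple of tokens *rich* if every member of $\mathcal E$ whose gradient vanishes at all of them is constant. Rich tuples exist: as long as a nonconstant member has zero gradient at the tokens chosen so far, one more token lowers the dimension of the space of such members. Richness is the nonvanishing of some minor of an analytic matrix. Rich tuples therefore form an open dense set.

Suppose that $x_1,\dots,x_{N-1}$ include a rich tuple and that a form $z=\sum_hb_h^\top y_h$ has zero derivative there. Let $Z_h$ be the softmax denominators. Holding $y_h$ and $Z_h$ fixed, define
$$\psi(x)=\sum_hZ_h^{-1}\,b_h^\top(x-y_h)\,e^{\theta_h^\top x}\in\mathcal E .$$
Differentiation gives $\nabla_{x_i}z=\nabla\psi(x_i)$ for $i<N$. Thus $\psi$ is constant and all $b_h=0$. The derivative of $\Phi$ is therefore surjective at this input.

Choose a point of the first open set whose first $D$ tokens are rich. Choose a point of the second whose next $D$ tokens are rich. Move all tokens outside the first block to their destinations, and then move the first block. A rich tuple is present throughout. ∎

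**Lemma A.2 (Visibility).** Let $G$ be as in (6).

1. If one of $z_1,\dots,z_r$ flips at length $N\ge N_0$, then $G$ is nonzero on some input of length $N$.
2. If none of them ever flips and $G$ vanishes at length $N_0$, then $G$ vanishes at all lengths.

*Proof.* Suppose that $z_j$ flips. Use Lemma A.1 to join the set where it is positive to the set where it is negative. At some point of the path, $z_j=0$. The image of $\Phi$ therefore contains an open subset of $\mathbb R^{Hd}$ that meets the hyperplane $z_j=0$. This subset contains a point on that hyperplane and on none of the others. The right side of (6) is not differentiable there, so it cannot vanish on the whole subset.

For the second claim, fix a regular $q$. On inputs ending in $q$, each $|z_j|$ equals $\pm z_j$ with a sign independent of the input and its length. Thus $G$ equals a single form on these inputs. That form is zero by Lemma A.1. Continuity covers the remaining $q$. ∎

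### A.2 Forms without Short Sign Changes

A *wall* is a hyperplane equal to $\ker(W_g-W_h)$ for some $g\ne h$. Its *clusters* are the classes of heads whose matrices agree on it. A form is *balanced* at a wall if its coefficients $b_h$ sum to zero over each cluster.

**Lemma A.3.** A nonzero form that does not flip at length $N_0$ is balanced at some wall.

*Proof.* By Lemma A.1, for each regular $q$ the form takes nonzero values on length-$N_0$ inputs ending in $q$. These values share one sign $\sigma(q)$. The function $\sigma$ is locally constant on regular tokens, and $\sigma(-q)=-\sigma(q)$.

Join $q$ to $-q$ by a generic polygonal path. It avoids the kernels $\ker(W_g-W_h)$ of codimension at least two and the intersections of distinct walls. It crosses walls finitely many times. At some crossing $q_0$, the sign changes. By continuity, the form vanishes on all length-$N_0$ inputs ending in $q_0$.

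Now $W_gq_0=W_hq_0$ exactly when $g$ and $h$ lie in the same cluster of the crossed wall. Apply Lemma A.1 with one head per cluster. It shows that every cluster sum is zero. ∎

For each wall $\mathcal H$, fix a coordinate vector $e\notin\mathcal H$. Let $t_{\mathcal H}$ be the linear function that is zero on $\mathcal H$ and one at $e$. Put $\alpha_h=W_he$. Within a cluster, the $\alpha_h$ are distinct integer vectors.

For a form $z=\sum_hb_h^\top y_h$ and a sign $\sigma\in\{\pm1\}$, consider the following linear system $S_\sigma$ in the coefficients of affine functions $\lambda_h(\theta)=\xi_h^\top\theta+c_h$:
$$\lambda_h(\alpha_h)\ge\lambda_g(\alpha_h)+1\quad(g\ne h\text{ in the same cluster}),\qquad\sigma\sum_hb_h^\top\xi_h\ge1 .$$

**Lemma A.4 (Linear programs for signs).** Let $z$ be balanced at $\mathcal H$, with integer coefficients bounded by $B$.

1. If $\sigma\,t_{\mathcal H}(q)z(X)>0$ for some input $X$, then $S_\sigma$ is feasible.
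2. If both systems are feasible, then $z$ flips at some length at most $\exp((2BHd)^{O(H\min\{H,d\})})$.

*Proof.* For the first claim, negate $X$ if necessary so that $t=t_{\mathcal H}(q)>0$. On a cluster $P$, we have $W_hq=t\alpha_h+\omega_P$ for a common vector $\omega_P$. The convex function
$$\Psi_P(\alpha)=t^{-1}\ln\sum_i\exp\big(x_i^\top(t\alpha+\omega_P)\big)$$
has gradient $y_h(X)$ at $\alpha_h$. For $K>0$, let $\lambda_h$ be the tangent at $\alpha_h$ to $\|\alpha\|_2^2+K\Psi_P(\alpha)$. Within a cluster,
$$\lambda_h(\alpha_h)-\lambda_g(\alpha_h)\ge\|\alpha_h-\alpha_g\|_2^2\ge1 .$$
Since $\xi_h=2\alpha_h+Ky_h(X)$, the last constraint holds for large $K$.

For the second claim, we bound the solutions and then combine the clusters.

*Bounded solutions.* Each system has at most $H^2$ constraints and $H(d+1)$ unknowns, so its rank $\rho$ is at most $2H\min\{H,d\}$. A minimal face of the feasible polyhedron contains a point obtained by solving a nonsingular $\rho\times\rho$ subsystem and setting the other unknowns to zero. By Cramer's rule, its entries are bounded by $M=(\rho B)^\rho$.

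*Separating the clusters.* Let $\ell$ be a nonzero row of a matrix difference defining $\mathcal H$. The map $u\mapsto(\ell^\top e)u-(\ell^\top u)e$ sends $\mathbb R^d$ onto $\mathcal H$. Fewer than $H^2$ proper subspaces cannot cover $\{0,\dots,H^2\}^d$. Hence there is an integer vector $q_0\in\mathcal H$, with entries bounded by $4BdH^2$, such that the vectors $\gamma_h=W_hq_0$ agree exactly within clusters.

For $R\ge1$, set $q=e+Rq_0$, so that $\theta_h=\alpha_h+R\gamma_h$. Given a bounded solution of either system, define
$$\lambda_h'(\theta)=\lambda_h(\theta-R\gamma_h)+2R\gamma_h^\top\theta-R^2\|\gamma_h\|_2^2 .$$
Expansion gives
$$\lambda_h'(\theta_h)-\lambda_g'(\theta_h)=\lambda_h(\alpha_h)-\lambda_g(\alpha_h)+R(2\alpha_h-\xi_g)^\top(\gamma_h-\gamma_g)+R^2\|\gamma_h-\gamma_g\|_2^2 .$$
For distinct heads of one cluster, this is at least one. For heads in different clusters, it is at least $R^2-RM(2BHd)^{O(1)}$. One choice $R=M(2BHd)^{O(1)}$ therefore makes it at least one for all $g\ne h$ and both systems. These strict inequalities also show that $q$ is regular.

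*Constructing the inputs.* The new slopes are $\xi_h'=\xi_h+2R\gamma_h$. Balance gives
$$\sigma\sum_hb_h^\top\xi_h'=\sigma\sum_hb_h^\top\xi_h\ge1 .$$
All data required by Lemma 4.2 are bounded by $M'=M^2(2BHd)^{O(1)}$. Apply that lemma with $s=\ln(8BH^2dM')$. The error in $z(X_s)/s$ is at most $BHd\cdot4HM'e^{-s}=1/2$, so $z(X_s)$ has sign $\sigma$.

The two systems thus give inputs of opposite signs that end in the same regular $q$. The product of their lengths satisfies the stated bound. ∎

### A.3 Proof of Theorem 5.2

**Length bound.** Suppose that $G$ is not identically zero but vanishes at length $N_0$. By Lemma A.2, some $z_j$ with $j\ge1$ flips, and it does not flip at length $N_0$. By Lemma A.3, it is balanced at a wall $\mathcal H$.

Regular tokens lie outside $\mathcal H$, so the first part of Lemma A.4 makes both systems feasible. The second part gives a flip at a length $N\le\exp((2BHd)^{O(H\min\{H,d\})})$. There is then a flip at length $N_0N$. By Lemma A.2, $G$ is nonzero on an input of that length.

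**Equivalence test.** By Lemmas A.3 and A.4, a nonzero form never flips if and only if it is balanced at a wall for which one of the two systems is infeasible. There are fewer than $H^2$ walls, so linear programming decides this in polynomial time. If one of $z_1,\dots,z_r$ flips, the models are inequivalent.

Otherwise, the test gives each $z_j$ a wall $\mathcal H_j$ and a sign $\sigma_j$ such that $|z_j|=\sigma_j\operatorname{sign}(t_{\mathcal H_j}(q))z_j$ for regular $q$. Consequently,
$$G=z_0+\sum_{\mathcal H}\operatorname{sign}(t_{\mathcal H}(q))\,z_{\mathcal H},\qquad z_{\mathcal H}=\sum_{j:\mathcal H_j=\mathcal H}\sigma_j\tilde w_jz_j .$$
By Lemma A.1 and continuity, $G\equiv0$ exactly when this form is zero for every regular $q$. Crossing one wall at a time shows that this happens exactly when $z_0$ and every $z_{\mathcal H}$ are zero. These are polynomially many rational equalities. ∎

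## B Identifiability from Three Tokens

This section proves Theorem 5.4. Let $\pi(s)=e^s/(2+e^s)$. We use the three-token lemma of Kim and Kim (2026): *for distinct real numbers $s_1,\dots,s_H$, the functions $t\mapsto\pi(s_ht)$ on $\mathbb R$ are linearly independent.* We also borrow the rescaled inputs from their membership-query algorithm.

Write the difference of the two models as in (6), which is possible for arbitrary real weights. Each of $z_1,\dots,z_r$ has $\bar b_j\ne0$. Choose a regular $q$ with all $\bar b_j^\top q\ne0$. Rescale these forms and their weights $\tilde w_j$ so that $\bar b_j^\top q=1$.

For a form $z=\sum_hb_h^\top y_h$, define the analytic function
$$R_z(u)=\sum_h(b_h^\top u)\,\pi(u^\top W_hq).$$
The linear map $z\mapsto R_z$ is injective. Indeed, suppose that $R_z\equiv0$. For an open dense set of $u$, the numbers $u^\top W_hq$ are distinct. The three-token lemma applied to $R_z(tu)/t$ then gives $b_h^\top u=0$ for every $h$. Hence all $b_h=0$.

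For $a>0$, let $X_a$ have the tokens $q/a+au$, $q/a$, $q/a$. Then $y_h(X_a)=q/a+a\,\pi(u^\top W_hq)\,u$. Writing $\bar b_0$ for the coefficient sum of $z_0$, we obtain
$$0=aG(X_a)=\bar b_0^\top q+a^2R_{z_0}(u)+\sum_{j=1}^r\tilde w_j\,\big|1+a^2R_{z_j}(u)\big| .\tag{7}$$

Suppose that $r\ge1$. Since $R_{z_1}(u)=\bar b_1^\top u/3+O(\|u\|_2^2)$, this function is negative on a nonempty open set. The analytic functions $R_{z_1},\dots,R_{z_r}$ are distinct, so they take pairwise distinct values at some $u$ in that set. As a function of $a^2$, the right side of (7) then has a corner at $-1/R_{z_1}(u)>0$. This is a contradiction.

Thus $r=0$. Equation (7) now gives $R_{z_0}\equiv0$, so $z_0=0$ and $G\equiv0$. ∎

## C Three Heads in Dimension One

**Proposition C.1.** Let $d=1$, $K\ge2$ and $(W_1,W_2,W_3)=(K-1,K,K+1)$. Put
$$z_1=y_2-y_1,\qquad z_2=2(y_2-y_1)-(y_3-y_2).$$
The Transformers $\operatorname{ReLU}(z_1)+\operatorname{ReLU}(z_2)$ and $\operatorname{ReLU}(z_1+z_2)$ are inequivalent, but agree on all inputs of length at most $2^{(K-1)/2}$.

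*Proof.* Both forms vanish when $q=0$, so assume $q\ne0$. Let $\omega_i(w)$ be the attention weights of a head with parameter $w>0$. Put
$$V(w)=q^2\sum_{i<l}\omega_i(w)\omega_l(w)(x_i-x_l)^2 .$$
Then $q(y_2-y_1)=\int_{K-1}^KV$ and $q(y_3-y_2)=\int_K^{K+1}V$. By Jensen's inequality,
$$\omega_i(w+1)=\frac{\omega_i(w)^{1+1/w}}{\sum_l\omega_l(w)^{1+1/w}}\le N^{1/w}\omega_i(w).$$
For $w\ge K-1$ and $N\le2^{(K-1)/2}$, it follows that $V(w+1)\le2V(w)$. Thus $qz_1\ge0$ and $qz_2\ge0$, and the outputs agree.

For inequivalence, apply Lemma 4.2 with $q=1$, $\lambda_1=\lambda_2=0$ and $\lambda_3(\theta)=2(\theta-K)-1$. Then $z_2(X_s)/s\to-2$. Also $z_1(X_s)>0$, because the tokens are not all equal. For large $s$, the two forms have opposite signs and the outputs differ. ∎
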